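\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\def\RR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Ac{\mathcal{A}}
\def\Pc{\mathcal{P}}
\def\Tc{\mathcal{T}}
\def\Kc{\mathcal{K}}
\def\xb{\overline{x}}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mean Field Banking Systems with Default and Recovery:\\
Blow-up Threshold and Long-Time Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Fokker-Planck equation of Elie, Ichiba and Lauri\`ere for a large
banking system, in which a defaulted bank restarts at the current average reserve
and the other banks pay a fraction $\alpha$ of the cost. These authors proved, for
$\alpha=1$, that initial laws with a large Laplace transform blow up. We show that
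$\alpha=1$ is an exact threshold. Above it, every initial law blows up. At or below
it, we compare the initial law with one explicit measure: failure of a second-order
domination forces blow-up, which strictly improves the earlier criterion, while
first-order domination, with a necessary non-degeneracy at the origin, gives a unique
global solution. No blow-up can occur after a time determined by the parameters and
the initial variance. Finally, we find the limit of every global solution with finite
variance. It is the stationary law when $\alpha=1$. When $\alpha<1$ it is a
self-similar profile without mean reversion, and a Gaussian law around a slowly
diverging mean with mean reversion.
\end{abstract}

\section{Introduction}

A failing bank takes with it part of the reserves of its creditors, who may then fail
in turn. In a mean-field description of the banking system, such a cascade appears as
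a blow-up of a nonlinear Fokker-Planck (FP) equation. One would like to know which
states of the system lead to a cascade, and what becomes of a system that avoids one.

We address these questions in the model of Elie, Ichiba and Lauri\`ere
\cite[Section 2.3]{EIL}. The reserve of a representative bank follows
\[
X_t=X_0-a\int_0^t(X_s-\xb_s)\,ds+W_t+\int_0^t\xb_s\,(dM_s-\alpha\,de_s),
\qquad \xb_t=\E[X_t],\quad e_t=\E[M_t],
\]
where $W$ is a Brownian motion, $M$ counts the visits to the default level $0$,
$a\ge0$ and $\alpha>0$. Taking expectations gives $\xb_t=x_0\exp((1-\alpha)e_t)$,
where $x_0>0$ is the initial mean. The density of $X_t$ formally solves
\begin{equation}\label{eq:FP}
\partial_tp-\partial_x\big[(a(x-\xb_t)+\alpha\xb_t\dot e_t)\,p\big]
-\tfrac12\partial^2_{xx}p=\dot e_t\,\delta_{\xb_t},\qquad
p(t,0)=0,\qquad \dot e_t=\tfrac12\partial_xp(t,0).
\end{equation}
The value $\alpha=1$ comes from the $N$-bank system of \cite{EIL}, and the values
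$\alpha\in(0,1]$ occur in their mean field game. For $\alpha=1$,
\cite[Theorem 4]{EIL} states that there is no global weak solution if
\begin{equation}\label{eq:EIL}
\int_0^\infty e^{-\beta x}p(0,x)\,dx\ \ge\ \frac{1-e^{-\beta x_0}}{\beta x_0}
\qquad\text{for some }\beta>\max(2ax_0,1),
\end{equation}
and \cite[Theorem 5]{EIL} gives an explicit stationary solution. Existence,
uniqueness and convergence for the evolution are not established there.

With a fixed recovery level, \eqref{eq:FP} is the integrate-and-fire equation of
neuroscience; see the survey \cite{CR}. In that setting blow-up is known for
concentrated data \cite{CCP} and, at large coupling, for all data \cite{RS}, while
solutions are global at small coupling \cite{DIRT,RS}. The closest result to ours is
\cite[Theorem 2]{RFI}. It proves global existence and convergence for classical data
satisfying a bound on the mass near the threshold, when the coupling is strictly
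smaller than the distance from threshold to reset (and under a condition on the
leak). A similar bound was used without reset in \cite{BGTZ}. The case $\alpha=1$ of
\eqref{eq:FP} is the excluded case of equality. For $\alpha\ne1$ the recovery level,
the center of mean reversion and the coupling all depend on the solution, and those
results do not apply. For reflected particles interacting through local times,
stationary and self-similar solutions appear at and below a critical coupling
\cite{BHJ}, in analogy with what we find.

Our results are expressed with the function
\begin{equation}\label{eq:U}
U^m(x)=\int_0^{x\wedge m}\frac{dz}{\alpha m+(1-\alpha)z},\qquad x\ge0,\ m>0,
\end{equation}
which for $\alpha=1$ is the distribution function of the uniform law on $[0,m]$.
Let $F_0$ be the distribution function of $X_0$.
\begin{itemize}
\item If $\alpha>1$, every initial law blows up. If $\alpha\le1$, blow-up occurs as
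soon as a weighted primitive of $U^{x_0}-F_0$ is nonpositive at one point. For
$\alpha=1$ this hypothesis is strictly weaker than \eqref{eq:EIL}
(Theorem~\ref{thm:blowup}).
\item If $\alpha\le1$ and $F_0\le U^{x_0}$, there is a unique global solution, unless
the two functions coincide near $0$ (Theorem~\ref{thm:global}). Our blow-up criterion
is therefore necessary and sufficient when $U^{x_0}-F_0$ changes sign at most once.
\item For any initial law of finite variance, a solution that survives past a time
$T_*$ is dominated in this sense from then on, and never blows up
(Theorem~\ref{thm:late}).
\item Every global solution of finite variance converges in $L^1$, after centering or
rescaling if $\alpha<1$, to an explicit profile (Theorems~\ref{thm:stat}
and~\ref{thm:growth}). No smallness or domination is assumed.
\end{itemize}
We do not obtain a closed-form criterion for all initial laws, and we do not continue
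solutions after blow-up.

The proofs rest on a balance law of Stefan type, \eqref{eq:balance} below, which
absorbs both the defaults and the moving recovery level. We work with its first and
second primitives $h$ and $H$, and borrow several ideas. The function $h$ is the
counterpart of the function $A$ of \cite{RFI}. Preserving its sign, comparing the
density with a multiple of it, and using a frame driven by a relaxed rate are all done
there for a fixed reset. The second primitive is a classical tool for blow-up and
comparison in the supercooled Stefan problem \cite{FP,FPHO}; see also the moment
criterion of \cite{HLS}. Our barriers follow Fife and McLeod \cite{FM}, and our
approximation scheme is a variant of time stepping as in \cite{KR}.

Section~\ref{sec:FP} treats blow-up and global existence, and Section~\ref{sec:long}
the long-time behavior. A linear uniqueness lemma and the proof of
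Theorem~\ref{thm:global} are in the appendices.

\section{Fokker-Planck equation with a moving recovery level}\label{sec:FP}

\subsection{Notion of solution and balance law}

Fix $a\ge0$, $\alpha>0$, $x_0>0$ and a probability measure $\mu_0$ on $(0,\infty)$
with distribution function $F_0$. The letters $c$ and $C$ denote positive constants
that may change from line to line.

\begin{definition}\label{def:sol}
A solution on $[0,T]$ is a weakly continuous family $(\mu_t)$ of probability measures
on $[0,\infty)$, starting from $\mu_0$, together with a continuous nondecreasing
function $e$ vanishing at $0$, such that, with $\xb_t=x_0\exp((1-\alpha)e_t)$,
\begin{equation}\label{eq:weak}
d\ip{\mu_t}{\phi}=\ip{\mu_t}{\tfrac12\phi''-a(x-\xb_t)\phi'}\,dt
+\big[\phi(\xb_t)-\phi(0)-\alpha\xb_t\ip{\mu_t}{\phi'}\big]\,de_t
\end{equation}
for all $\phi\in C_c^\infty(\RR)$. A solution is global if it is defined for all
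$t\ge0$.
\end{definition}

The weak solutions of \cite[Definition 3]{EIL} correspond to $\alpha=1$ and absolutely
continuous $e$, so they are included. As in \cite{EIL}, the blow-up theorem needs no
moment condition. Elsewhere we assume
\begin{equation}\label{eq:M}\tag{M}
\mu_0\text{ has mean }x_0\text{ and finite variance }V_0 .
\end{equation}

\paragraph{Moving frame.} Set
\[
L_t=\alpha\int_0^t\xb_s\,de_s,\qquad R_t=L_t+\xb_t=x_0+\frac{L_t}{\alpha},\qquad
\lambda(y)=\frac1{\alpha x_0+(1-\alpha)y}.
\]
Let $\nu_t$ be the image of $\mu_t$ under $x\mapsto y=x+L_t$. In this frame banks
default at $L_t$ and restart at $R_t$. We have $\lambda(L_t)=1/(\alpha\xb_t)$ and
$\lambda(R_t)=1/\xb_t$, hence
\begin{equation}\label{eq:de}
de_t=\lambda(L_t)\,dL_t=\lambda(R_t)\,dR_t .
\end{equation}
Introduce the measures $\pi_\ell(dy)=\lambda(y)\one_{(\ell,\,x_0+\ell/\alpha)}(y)\,dy$.
They all have mass $\rho=\log(1/\alpha)/(1-\alpha)$, with $\rho=1$ if $\alpha=1$ and
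$\rho>1$ if $\alpha<1$. Finally put
\[
F(t,y)=\nu_t((-\infty,y]),\qquad h(t,y)=(\pi_{L_t}-\nu_t)((-\infty,y]),\qquad
H(t,y)=\int_{-\infty}^yh(t,z)\,dz,
\]
\[
\Ac_t=\tfrac12\partial_{yy}^2+a(R_t-y)\partial_y,\qquad
\Pc=\partial_t-\tfrac12\partial^2_{yy}+a(R_t-y)\partial_y .
\]
Thus $h(t,L_t+x)=U^{\xb_t}(x)-\mu_t([0,x])$ for $x\ge0$. We write $\Gamma_{s,t}$ for
the Gaussian transition kernel of $\Ac$ on the whole line, acting on measures.

\begin{lemma}\label{lem:basic}
Equation \eqref{eq:weak} is equivalent to the balance law
\begin{equation}\label{eq:balance}
\ip{\nu_t-\pi_{L_t}}{\phi}=\ip{\mu_0-\pi_0}{\phi}+\int_0^t\ip{\nu_s}{\Ac_s\phi}\,ds,
\qquad\phi\in C_c^\infty(\RR).
\end{equation}
Every solution has the following properties.

{\bf (i)} For $s<t$,
\begin{equation}\label{eq:duhamel}
\nu_t=\Gamma_{s,t}\nu_s+\int_s^t\Gamma_{r,t}(\delta_{R_r}-\delta_{L_r})\,de_r,
\qquad\text{and so}\qquad F(t,y)\le\Gamma_{s,t}\nu_s((-\infty,y]).
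\end{equation}
For $t>0$, $\mu_t$ has a density $p(t,\cdot)$ and $F,h$ are jointly continuous. Up to
$t=0$, $h$ is lower semicontinuous and $H$ is continuous. All three functions vanish
for $y\le L_t$.

{\bf (ii)} In distributions, $\Pc F=-\one_{(L_t,R_t)}\,de_t$ and
\begin{align}
\Pc h&=\Big(\frac{1-\alpha}2\lambda^2+a(R_t-y)\lambda\Big)\one_{(L_t,R_t)}
+\frac{\delta_{R_t}}{2\xb_t}-\frac{\delta_{L_t}}{2\alpha\xb_t},\label{eq:h}\\
(\Pc+a)H&=\Sigma:=-\frac\lambda2\one_{(L_t,R_t)}
+a\int_{-\infty}^y(R_t-z)\,\pi_{L_t}(dz).\label{eq:H}
\end{align}

{\bf (iii)} Under \eqref{eq:M}, $\mu_t$ has mean $\xb_t$, and its variance satisfies
\begin{equation}\label{eq:var}
dV_t=(1-2aV_t)\,dt-\xb_t^{\,2}\,de_t .
\end{equation}
\end{lemma}

\begin{proof}
Since $L$ is continuous and monotone, Riemann sums allow the test function
$\phi(\cdot+L_t)$ in \eqref{eq:weak}. This gives
$d\ip{\nu_t}{\phi}=\ip{\nu_t}{\Ac_t\phi}dt+[\phi(R_t)-\phi(L_t)]de_t$. By
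\eqref{eq:de} the last term is $d\ip{\pi_{L_t}}{\phi}$. Both steps can be reversed.

Testing with solutions of the backward equation $(\partial_r+\Ac_r)\phi=0$ gives the
identity in \eqref{eq:duhamel}, and the inequality follows from $R_r>L_r$. Since $de$
has no atoms, the identity shows that $\nu_t$ has a density and, by dominated
convergence, that $F$ is continuous for $t>0$. The statements at $t=0$ follow from weak
continuity.

Let $u=\lambda\one_{(L_t,R_t)}$. Integrating the equation for $\nu$ in $y$ gives the
equation for $F$. Integrating \eqref{eq:balance} gives
$\Pc h=-\frac12\partial_yu+a(R_t-y)u$, which is \eqref{eq:h} because
$\lambda'=-(1-\alpha)\lambda^2$. One more integration gives \eqref{eq:H}, as
$\partial_y(\Pc+a)H=\Pc h$. There are no integration constants, since all terms vanish
for $y<0$.

Under \eqref{eq:M}, second moments are locally bounded by \eqref{eq:duhamel}. A cutoff
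then extends \eqref{eq:weak} to smooth $\phi$ with
$|\phi|+(1+x)|\phi'|+|\phi''|\le C(1+x^2)$ on $[0,\infty)$. The choice $\phi=x$ shows
that $\ip{\mu_t}{x}-\xb_t$ solves $\dot g=-ag$, so it vanishes. The choice $\phi=x^2$
gives \eqref{eq:var}.
\end{proof}

\paragraph{Maximum principle.} The variable $e^{at}y-a\int_0^te^{as}R_s\,ds$ and a
change of time turn $\Pc$ into a positive multiple of the heat operator, even if $R$ is
only bounded and measurable. Hence the weak and strong maximum principles apply to
distributional supersolutions. We shall often use the following form. Let $v$ be lower
semicontinuous on a closed strip $\{t_1\le t\le t_2,\ A_t\le y\le B_t\}$ with continuous
sides. Suppose that $v$ is continuous with $\Pc v\ge g(t)\ge0$ in the interior, that
$v\ge0$ on both sides, and that $v(t_1,\cdot)\ge-b$ with $b\ge0$. Then
\begin{equation}\label{eq:MP}
v(t,\cdot)\ge\min\Big(0,\,-b+\int_{t_1}^tg(s)\,ds\Big),\qquad t_1\le t\le t_2 .
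\end{equation}
Indeed, the difference of the two sides is a supersolution which is nonnegative on the
parabolic boundary.

\subsection{Blow-up phenomenon}

\begin{theorem}[Blow-up]\label{thm:blowup}
{\bf (i)} If $\alpha>1$, no initial law admits a global solution.

{\bf (ii)} Let $\alpha\le1$ and
$\omega(z)=\exp\big(-2ax_0z-\frac{a(1-\alpha)}{\alpha}z^2\big)$. There is no global
solution if
\begin{equation}\label{eq:crit}
I(y):=\int_0^y\big(U^{x_0}(z)-F_0(z)\big)\,\omega(z)\,dz\le0\qquad\text{for some }y>0 .
\end{equation}
\end{theorem}

\begin{proof}
We first show, for any $\alpha$, that
\begin{equation}\label{eq:unbounded}
L_t\to\infty\quad\text{for every global solution.}
\end{equation}
Otherwise $R_t\le b$ for some $b$ and all $t$. For $\theta>0$ let
$\phi_\theta(y)=e^{-\sqrt{2\theta}\,y}$ if $a=0$. If $a>0$, let $\phi_\theta(y)$ be the
multiple of $\int_0^\infty u^{\theta/a-1}e^{-u(y-b)-u^2/(4a)}du$ with
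$\phi_\theta(0)=1$. In both cases $\phi_\theta$ is positive, convex and decreasing, it
solves $\frac12\phi_\theta''+a(b-y)\phi_\theta'=\theta\phi_\theta$, and
$\phi_\theta\to1$ pointwise as $\theta\downarrow0$. In particular
\[
\Ac_t\phi_\theta=\theta\phi_\theta+a(R_t-b)\phi_\theta'\ge\theta\phi_\theta .
\]
The functions $\phi_\theta$, $\phi_\theta'$ and $\Ac_t\phi_\theta$ are bounded on
$[0,\infty)$, so a cutoff allows $\phi_\theta$ in \eqref{eq:balance}. Both $\pi_0$ and
$\pi_{L_t}$ have mass $\rho$ and are carried by $[0,b]$. Therefore
\[
\ip{\nu_t}{\phi_\theta}\ge c_\theta+\theta\int_0^t\ip{\nu_s}{\phi_\theta}\,ds,\qquad
c_\theta=\ip{\mu_0}{\phi_\theta}-\rho\,(1-\phi_\theta(b)).
\]
For small $\theta$ we have $c_\theta>0$, and Gronwall's inequality gives
$1\ge c_\theta e^{\theta t}$. This fails for large $t$, which proves
\eqref{eq:unbounded}.

{\bf (i)} If $\alpha>1$, the inequality $\xb_t>0$ reads
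$L_t<R_t<b:=\alpha x_0/(\alpha-1)$. So there is no global solution. In fact no solution
lives beyond the time $\theta^{-1}\log(1/c_\theta)$.

{\bf (ii)} Take a global solution and $y_1>0$; we show that $I(y_1)>0$. For
$0<\varepsilon<1$ let $\chi$ be smooth and nonincreasing, equal to $1$ up to $y_1$ and
to $0$ from $y_1+\varepsilon$ on. Put $\phi(y)=\int_y^\infty\chi\omega$. Since
$\omega'=-2a(x_0+y/\alpha-y)\omega$,
\[
\Ac_t\phi=-\tfrac12\chi'\omega+\frac a\alpha(y-L_t)\chi\omega\ \ge\ -\tfrac12\chi'\omega
\qquad\text{for }y\ge L_t .
\]
Write \eqref{eq:balance} at a time when $L_t>y_1+1$, so that its left side vanishes:
\begin{equation}\label{eq:test}
\int_0^\infty(U^{x_0}-F_0)\chi\omega\,dz=\ip{\pi_0-\mu_0}{\phi}
\ge\frac12\int_0^t\ip{\nu_s}{-\chi'\omega}\,ds .
\end{equation}
In the region $\{s>0,\ y>L_s\}$, $e^{-as}\nu_s$ is a nonnegative supersolution of $\Pc$
which is nonzero at every time. By the strong maximum principle its density is bounded
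below by a positive constant on $[t_1,t_2]\times[y_1,y_1+1]$, where $0<t_1<t_2$ and
$L_{t_2}<y_1$. The right side of \eqref{eq:test} thus has a positive lower bound
independent of $\varepsilon$. Letting $\varepsilon\downarrow0$ gives $I(y_1)>0$.
\end{proof}

For $\alpha=1$ and $\beta>2ax_0$, two integrations by parts give
\[
\frac{1-e^{-\beta x_0}}{\beta x_0}-\int e^{-\beta x}\mu_0(dx)
=\beta(\beta-2ax_0)\int_0^\infty I(y)\,e^{-(\beta-2ax_0)y}\,dy .
\]
So \eqref{eq:EIL} says that an average of $I$ is nonpositive, and it implies
\eqref{eq:crit}. The converse is false. Take $a=0$, $x_0=1$ and a density of mean $1$
with mass $0.05$ in $[0.02,0.024]$ and the rest in $[1,\infty)$. Then
$I(0.05)\le0.00125-0.05\times0.026<0$. On the other hand, treating $\beta\in[1,5]$ and
$\beta\ge5$ separately,
\[
\beta\int e^{-\beta x}\mu_0(dx)+e^{-\beta}
\le0.05\,\beta e^{-0.02\beta}+(1+\beta)e^{-\beta}<0.99,
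\]
so that \eqref{eq:EIL} fails for every admissible $\beta$.

\subsection{Global solutions}

\begin{lemma}\label{lem:pos}
Let $\alpha\le1$. If a solution satisfies $h(t_1,\cdot)\ge0$, then $h(t,y)>0$ for all
$t>t_1$ and $y>L_t$.
\end{lemma}

\begin{proof}
For $y\ge R_t$ we have $h=\rho-F\ge0$. In the strip $L_t<y<R_t$ we have $\Pc h\ge0$, so
$h\ge0$ by \eqref{eq:MP}. In $\{y>L_t\}$, $h$ is then a nonnegative supersolution.
Because of the source at $R_t$ in \eqref{eq:h}, it cannot vanish identically during any
time interval. The strong maximum principle concludes.
\end{proof}

\begin{theorem}[Global existence]\label{thm:global}
Let $\alpha\le1$, and assume \eqref{eq:M} and $F_0\le U^{x_0}$. A global solution exists
if and only if $F_0$ and $U^{x_0}$ do not coincide on any interval $(0,\eta)$. In that
case it is unique, and $e$ is locally Lipschitz on $(0,\infty)$, hence absolutely
continuous on bounded intervals.
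\end{theorem}

See Appendix~\ref{app:global} for the proof. The law $\mu_0=\delta_{x_0}$, from which
the particle simulations of \cite{EIL} start, satisfies these hypotheses whenever
$\alpha\le1$. Hence, for all $a$ and $x_0$, \emph{global solutions exist if and only if
$\alpha\le1$}.

Suppose next that $\alpha\le1$, that \eqref{eq:M} holds and that $U^{x_0}-F_0$ changes
sign at most once. If $\mu_0\neq\delta_{x_0}$, this function is positive at $x_0$ and
nonnegative beyond. So it is either nonnegative everywhere or nonpositive near $0$. By
Theorems~\ref{thm:blowup} and~\ref{thm:global}, \eqref{eq:crit} is then necessary and
sufficient for blow-up.

For general data, domination is necessary for global existence once enough time has
elapsed.

\begin{theorem}[No late blow-up]\label{thm:late}
Let $\alpha\le1$ and assume \eqref{eq:M}. There is $T_*=T_*(a,\alpha,x_0,V_0)<\infty$
such that every solution on $[0,T]$ with $T>T_*$ satisfies
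\[
\mu_t([0,x])<U^{\xb_t}(x),\qquad x>0,\quad T_*<t\le T,
\]
and extends uniquely to a global solution. If $a>0$ and $\alpha<1$, one may take
$T_*=1/(a(1-\vartheta))$, where $\vartheta=\alpha(e^{1-\alpha}-1)/(1-\alpha)<1$.
\end{theorem}

\begin{proof}
It suffices to find $T_*$ with $h(T_*,\cdot)\ge0$. Lemma~\ref{lem:pos} then gives the
strict inequality, and Theorem~\ref{thm:global} applies at time $T$, with $\xb_T$ in
place of $x_0$.

\smallskip\noindent{\bf Case $\alpha<1$.} Since $U^m(\vartheta m)=1$, we have $h\ge0$ for
$y\ge L_t+\vartheta\xb_t$. In the remaining strip, $h\ge-1$ and $\lambda\ge1/\xb_t$, so
\[
\Pc h\ge\frac{1-\alpha}{2\xb_t^{\,2}}+a(1-\vartheta).
\]
By \eqref{eq:var},
$\xb_t^{\,2}=x_0^2+2(1-\alpha)\int_0^t\xb_s^{\,2}de_s\le x_0^2+2(1-\alpha)(V_0+t)$. The
resulting lower bound for $\Pc h$ has a divergent time integral, and \eqref{eq:MP}
provides $T_*$.

\smallskip\noindent{\bf Case $\alpha=1$.} By Brownian scaling we take $x_0=1$. We first
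bound the variance by a constant $V^*=V^*(a,V_0)$. For $a>0$ this follows from
\eqref{eq:var}. For $a=0$, we have $\Pc h=\frac12(\delta_{R_t}-\delta_{L_t})$, and $h$ is
integrable. By Lemma~\ref{lem:lin} in Appendix~\ref{app:lin}, both $\nu_t$ and
$h(t,y)\,dy$ are transported by the Brownian motion $Y^x$ which starts at $x$ and is
moved to $R_t$ whenever it hits $L_t$. Drive $Y^x$ and $Y^{x'}$ by the same noise. The
difference $Y^x-Y^{x'}$ increases only when $Y^x$ is reset, and it is then at most $1$.
So $Y^x-Y^{x'}\le\max(x,1)$. Averaging over $x'$ with law $\mu_0$ gives
$\E[Y_t^x-L_t]\le x+2$. Therefore
\begin{equation}\label{eq:varbound}
V_t+\frac23=2\int_0^\infty x\,h(t,L_t+x)\,dx\le2\int_0^\infty(x+2)\,|h(0,x)|\,dx
\le C(1+V_0).
\end{equation}

Now \eqref{eq:var} gives $R_t-R_{t-1}=e_t-e_{t-1}\le1+V^*$. The inequality in
\eqref{eq:duhamel}, with $s=t-1$, then yields $c=c(a,V^*)\in(0,\frac12)$ such that
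\[
h(t,R_t)=\nu_t((R_t,\infty))\ge c,\qquad t\ge1 .
\]

Let $a>0$. Since $\partial_yh\le1$, we get $h\ge0$ for $y\ge R_t-c$. In the strip
$L_t<y<R_t-c$ we have $\Pc h\ge ac$. By \eqref{eq:MP} we may take $T_*=1+1/(ac)$.

Let $a=0$, and consider $v=h-2cH$ in the strip $L_t\le y\le R_t$, where $H\le\frac12$.
For $t\ge1$ we have $v\ge-2$, $v\ge0$ on both sides, and $\Pc v=c$. By \eqref{eq:MP},
$v\ge0$ at $T_*=1+2/c$. At that time $e^{-2cy}H$ is nondecreasing in the strip and
vanishes at its left end. So $H\ge0$, and $h\ge2cH\ge0$.
\end{proof}

\section{Long-time behavior}\label{sec:long}

In this section we assume \eqref{eq:M} and consider an arbitrary global solution.

\subsection{Case $\alpha=1$: convergence to the stationary solution}

By \cite[Theorem 5]{EIL} there is $e_*>0$, equal to $x_0^{-2}$ when $a=0$, for which
\[
p_*(x)=2e_*\int_0^{x\wedge x_0}e^{a(z^2-x^2)+2x_0(e_*-a)(z-x)}\,dz
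\]
is a probability density. It satisfies
$\frac12p_*'+(a(x-x_0)+x_0e_*)p_*=e_*\one_{(0,x_0)}$ and has mean $x_0$. Thus
$(p_*,e_*t)$ is a global solution.

\begin{theorem}\label{thm:stat}
Let $\alpha=1$. Then $\|p(t,\cdot)-p_*\|_{L^1}\to0$ and $e_t-e_*t$ is bounded. If $a>0$,
there are constants $C$ and $d_\infty$ such that
\[
|e_t-e_*t-d_\infty|+\sup_{x>0}\Big|\int(x-z)^+\big(p(t,z)-p_*(z)\big)\,dz\Big|
\le C(1+t)e^{-at},\qquad t>0 .
\]
\end{theorem}

\begin{proof}
We take $x_0=1$. Then $\int h(t,y)\,dy=\frac12$, because $\mu_t$ has mean $1$.

\smallskip\noindent{\bf Case $a=0$.} The bound on $e_t-t$ follows from \eqref{eq:var} and
\eqref{eq:varbound}. The measure $k_t=\nu_t-2h(t,y)\,dy$ has total mass zero, and
$k_t=\Tc_tk_0$ by Lemma~\ref{lem:lin}. We couple two copies of $Y$ as follows. Resets do
not affect their difference modulo $1$, so under independent noises this difference
becomes an integer in finite time. From then on we use the same noise. Only the lower
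copy can be reset, and each reset reduces the gap by $1$. Resets occur infinitely often
since $L$ is nondecreasing. So the copies merge almost surely, and $\|k_t\|_{TV}\to0$.

In the variable $x=y-L_t$ we have $\partial_xh+2h=\one_{(0,1)}-k_t$, with $h=0$ at $x=0$.
The function $p_*/2$ solves the same problem without $k_t$. Hence
$\|2h-p_*\|_{L^1}\le\|k_t\|_{TV}$ and $\|p-p_*\|_{L^1}\le2\|k_t\|_{TV}\to0$.

\smallskip\noindent{\bf Case $a>0$.} By Theorem~\ref{thm:late} we may shift time so that
$h\ge0$. Then $H(t,\cdot)$ increases from $0$ to $\frac12$. Define $K$ by
$dK_t=de_t-(e_*+aK_t)\,dt$, $K_0=0$, and use the variable
\[
z=x+K_t=y-\int_0^t(e_*+aK_s)\,ds .
\]
In this variable the default level is $K_t$, and
$\Pc=\partial_t-\frac12\partial_{zz}^2+(a(1-z)-e_*)\partial_z$ no longer depends on the
solution. Equation \eqref{eq:H} becomes
\[
(\Pc+a)H=\Sigma_0(z-K_t),\qquad
\Sigma_0(x)=-\tfrac12\one_{(0,1)}(x)+a\int_0^{x^+\wedge1}(1-u)\,du .
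\]
The key point is that $\Sigma_0$ is nondecreasing on $(0,\infty)$. The stationary solution
has $K\equiv0$. We call its primitives $h_*$ and $H_*$; by Theorem~\ref{thm:late},
$h_*>0$ on $(0,\infty)$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on
$[2,\infty)$. Fix $\delta\in(0,\frac12)$ with $\delta(\chi'+|\Pc\chi|)\le h_*$, and put
\[
H^\pm(t,z)=(H_*\pm\delta e^{-at}\chi)(z\pm\kappa_t),\qquad
\kappa_t=(\kappa_0+t)e^{-at}.
\]
Since $\dot\kappa_t+a\kappa_t=e^{-at}$, we find
\[
\pm\big[(\Pc+a)H^\pm-\Sigma_0(z\pm\kappa_t)\big]
=e^{-at}\big(h_*\pm\delta e^{-at}\chi'+\delta\,\Pc\chi\big)(z\pm\kappa_t)\ge0 .
\]
The function $H^\pm(t,\cdot)$ is nondecreasing, vanishes for $z\le\mp\kappa_t$, and tends
to $\frac12\pm\delta e^{-at}$ at infinity. So $H^-\le H\le H^+$ at $t=0$ if $\kappa_0>0$
is large.

Let $\tau\in(0,\infty]$ be the first time at which $|K_t|=\kappa_t$. Up to $\tau$, the
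monotonicity of $\Sigma_0$ shows that $D^+=H^+-H$ is a supersolution of $\Pc+a$ in
$\{z>K_t\}$, and that $D^-=H-H^-$ is one in $\{z>\kappa_t\}$. Each function is bounded,
and nonnegative at $t=0$ and outside its region. Thus $D^\pm\ge0$. Since
$D^\pm(t,\infty)=\delta e^{-at}>0$, each is positive in its region for $0<t\le\tau$.

Suppose that $\tau<\infty$, and consider $D^+$ if $K_\tau=-\kappa_\tau$ and $D^-$ if
$K_\tau=\kappa_\tau$. This function and its $z$-derivative vanish at $(\tau,K_\tau)$. Its
region contains $\{t\le\tau,\ z>K_\tau+C(\tau-t)\}$ for some $C$, because $\kappa$ is
smooth and $e$ is nondecreasing. This contradicts Hopf's lemma. Hence $\tau=\infty$.

We conclude that $|K_t|<\kappa_t$ and, as $0\le h_*\le1$, that
$|H(t,x+K_t)-H_*(x)|\le2\kappa_t+\delta e^{-at}$. Together with
$e_t-e_*t=K_t+a\int_0^tK_s\,ds$, this is the stated estimate. In particular $\mu_t$
converges weakly to $p_*$.

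Finally, write \eqref{eq:duhamel} on $[t-1,t]$ in the variable $z$, where the kernel is
time-homogeneous. The first term converges in $L^1$ by the weak convergence of
$\mu_{t-1}$. In the second term, $K\to0$ and $de$ converges weakly to $e_*\,dr$ on the
window. The integrand is bounded in $L^1$ and, away from $r=t$, depends continuously in
$L^1$ on $(t-r,K_r)$. So both terms converge in $L^1$ to those of the stationary solution.
\end{proof}

\subsection{Case $\alpha<1$: growth of the average reserve}

For $c>0$ define
\[
f_c(z)=\frac{e^{-z^2/2}}{1-\alpha}\int_c^{z\wedge(c/\alpha)}e^{v^2/2}\,dv,\qquad z\ge c .
\]
Its total mass is $\mathfrak m(c)=\frac1{1-\alpha}\int_1^{1/\alpha}Q(cv)\,\frac{dv}v$, where
\[
Q(v)=v\,e^{v^2/2}\int_v^\infty e^{-z^2/2}dz=\int_0^\infty e^{-w-w^2/(2v^2)}\,dw .
\]
The function $Q$ increases from $0$ to $1$ with positive derivative. So $\mathfrak m$
increases from $0$ to $\rho>1$ with positive derivative, and $\mathfrak m(c_*)=1$ for a
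unique $c_*=c_*(\alpha)$.

\begin{theorem}\label{thm:growth}
Let $\alpha<1$ and $t\to\infty$.

{\bf (i)} If $a=0$, then $\xb_t=\frac{1-\alpha}{\alpha}c_*\sqrt t+O(t^{-1/2})$ and
\[
\int_0^\infty\big|\sqrt t\,p(t,\sqrt t\,z)-f_{c_*}(c_*+z)\big|\,dz=O(1/t).
\]

{\bf (ii)} If $a>0$, then $p(t,\xb_t+\cdot)$ converges in $L^1$ to the centered Gaussian
density of variance $1/(2a)$, and
\[
a\,\xb_t^{\,2}=\log t+\frac32\log\log t+\log\frac{2a(1-\alpha)}{\sqrt\pi}+o(1).
\]
\end{theorem}

\begin{proof}
{\bf (i)} Use the variable $u=y+\alpha x_0/(1-\alpha)$. Then $\lambda=1/((1-\alpha)u)$,
the default level is $\alpha\xb_t/(1-\alpha)$, and the recovery level, which is also the
mean, is $\xb_t/(1-\alpha)$. Put
\[
j(t,u)=uh-H=\int_{-\infty}^uv\,(\pi_{L_t}-\nu_t)(dv).
\]
Above the recovery level $j=\int_u^\infty v\,\nu_t(dv)$, so $j$ is integrable by
\eqref{eq:M}. From \eqref{eq:h} and \eqref{eq:H},
\[
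\Pc j=u\,\Pc h-\partial_uh-\Pc H=\nu_t+\frac{\delta_{R_t}-\delta_{L_t}}{2(1-\alpha)} .
\]
Thus $k_t=t\nu_t-j(t,u)\,du$ satisfies the hypotheses of Lemma~\ref{lem:lin}, with
$d\sigma_t=t\,de_t-dt/(2(1-\alpha))$. Consequently
$\|k_t\|_{TV}\le C_0:=\|j(0,\cdot)\|_{L^1}$.

Fix $t$. Let $f$ be the density of $z=u/\sqrt t$, let $J(z)=j(t,\sqrt t\,z)/\sqrt t$, and
let $c=c(t)=\alpha\xb_t/((1-\alpha)\sqrt t)$. The bound says that $r=f-J$ has
$\|r\|_{L^1}\le C_0/t$. By the definition of $j$,
\[
J'+zJ=\frac{\one_{(c,c/\alpha)}}{1-\alpha}-zr,\quad J(c)=0,\qquad\text{so}\qquad
J(z)=f_c(z)-e^{-z^2/2}\int_c^zv\,e^{v^2/2}r(v)\,dv .
\]
The last term has $L^1$ norm at most $\int Q|r|\le\|r\|_{L^1}$. Hence
$\|f-f_{c(t)}\|_{L^1}\le2C_0/t$. In particular $|\mathfrak m(c(t))-1|\le2C_0/t$, so
$c(t)=c_*+O(1/t)$. Since $c\mapsto f_c(c+\cdot)$ is locally Lipschitz in $L^1$, both
claims follow.

{\bf (ii)} By \eqref{eq:unbounded}, $\xb_t\to\infty$. By \eqref{eq:var}, $V_t$ and
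$\int_t^{t+1}\xb_s^{\,2}de_s$ are bounded. As $dR=\xb\,de$, both $e_{t+1}-e_t$ and
$R_{t+1}-R_t$ tend to $0$.

Let $\xi_t$ denote the variable $y-R_t$ under $\nu_t$. Under $\Gamma_{s,t}\delta_{y'}$,
the variable $y-R_t$ is Gaussian with
\[
\text{mean }\ e^{-a(t-s)}(y'-R_s)-\int_s^te^{-a(t-r)}dR_r,\qquad
\text{variance }\ \frac{1-e^{-2a(t-s)}}{2a}.
\]
Apply \eqref{eq:duhamel} with $s=t-n$. The integral term tends to $0$ in total variation
as $t\to\infty$, and $\E[\xi_{t-n}^2]$ is bounded. Letting $t\to\infty$ and then
$n\to\infty$ proves the Gaussian limit. With $s=0$, the inequality in \eqref{eq:duhamel}
gives, uniformly in $t$,
\begin{equation}\label{eq:tail}
\mathbb P(\xi_t\le-z)\le e^{-a(z-C)^2},\qquad z\ge C .
\end{equation}

Let $\psi(0)=0$ and $\psi'(z)=2e^{az^2}\int_z^\infty e^{-av^2}dv$. Then $\psi'$ is positive
and decreasing, and $\frac12\psi''-az\psi'=-1$. Testing the equation for $\nu$ with
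$\psi(y-R_t)$ gives
\[
t=\E\psi(\xi_0)-\E\psi(\xi_t)
+\int_0^t\big[\,|\psi(-\xb_s)|-\xb_s\,\E\psi'(\xi_s)\big]\,de_s .
\]
We have $\xi_s\ge-\xb_s$ and $\psi'(-z)\le Ce^{az^2}$. Summing \eqref{eq:tail} over unit
intervals yields $\E\psi'(\xi_s)\le e^{C\xb_s}$, and then
$|\E\psi(\xi_t)|\le C+\xb_t\,\E\psi'(\xi_t)\le e^{C\xb_t}$. These terms are negligible,
because $|\psi(-z)|\sim\sqrt\pi\,a^{-3/2}e^{az^2}/z$. Using $de=d\xb/((1-\alpha)\xb)$, we
obtain
\[
t\sim\frac{\sqrt\pi}{(1-\alpha)a^{3/2}}\int_{x_0}^{\xb_t}\frac{e^{az^2}}{z^2}\,dz
\sim\frac{\sqrt\pi}{2(1-\alpha)a^{5/2}}\,\frac{e^{a\xb_t^2}}{\xb_t^{\,3}} .
\]
Taking logarithms finishes the proof.
\end{proof}

\appendix

\section{The linear equation when $a=0$}\label{app:lin}

Let $a=0$ and $\alpha\le1$, and let $L,R$ come from a solution on $[0,T]$. For $x>0$ let
$Y^x$ be a Brownian motion started at $x$ and moved to $R_t$ whenever it hits $L_t$. Write
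$\Tc_t$ for its transition kernel from time $0$ to time $t$.

\begin{lemma}\label{lem:lin}
Let $(k_t)_{t\le T}$ be a vaguely continuous family of signed measures with bounded total
variation, such that $k_t$ is carried by $[L_t,\infty)$ and $k_0(\{0\})=0$. Suppose that
$\Pc k=(\delta_{R_t}-\delta_{L_t})\,d\sigma_t$ on the whole line, with $\sigma$ continuous
and of bounded variation. Then $k_t=\Tc_tk_0$.
\end{lemma}

\begin{proof}
Let $\Gamma^\circ$ be the kernel of Brownian motion killed on $L$. Let $\gamma$ be the law
of the killing time, integrated against $k_0$. For a measure $\eta$ on $[0,T]$, let
$\Kc\eta$ be the law of the killing time from $(s,R_s)$, integrated against $\eta(ds)$. We
restrict both measures to $[0,T]$. They have no atoms, since a Brownian motion is almost
surely not at $L_t$ at a given time $t$. Put
\[
\tilde k_t=\Gamma^\circ_{0,t}k_0+\int_0^t\Gamma^\circ_{s,t}\delta_{R_s}\,d\sigma_s,\qquad
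d\beta=\gamma+\Kc(d\sigma)-d\sigma,\quad\beta_0=0 .
\]
Duhamel's formula for $k$ and the strong Markov property give
$k_t-\tilde k_t=\int_0^t\Gamma_{s,t}\delta_{L_s}\,d\beta_s$. This measure is carried by
$[L_t,\infty)$. We claim that $\beta=0$.

The function
\[
G(t,y)=\int(z-y)^+(k_t-\tilde k_t)(dz)=\int_0^t\E\big[(L_s+W_{t-s}-y)^+\big]\,d\beta_s
\]
is continuous, and $C^1$ in $y$. It solves the heat equation in $\{y>L_t\}$ and vanishes
at $t=0$ and as $y\to\infty$. Because of the support property,
\[
\partial_yG(t,L_t)=-\beta_t,\qquad
b_t:=G(t,L_t)=\int_0^t(L_s-L_t)\,d\beta_s=-\int_0^t\beta_s\,dL_s .
\]
By the maximum principle, $G(t,y)\le b_t^*:=\max_{s\le t}b_s$ for $y\ge L_t$. So at any
time when $b_t=b_t^*$ we have $\partial_yG(t,L_t)\le0$, that is, $\beta_t\ge0$. Since $b$
is continuous and of bounded variation,
\[
db^*=\one_{\{b=b^*\}}\,db=-\one_{\{b=b^*\}}\,\beta\,dL\le0 .
\]
Hence $b^*=0$ and $G\le0$ in $\{y\ge L_t\}$. The same argument applies to $-G$, so $G=0$
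there and $\beta=0$.

Thus $k=\tilde k$ and $d\sigma=\gamma+\Kc(d\sigma)$. Since $R-L\ge x_0$ and $L$ is
uniformly continuous, the time between two resets exceeds a fixed positive number with
conditional probability at least $\frac12$. Therefore $\|\Kc^n\|\to0$ and
$d\sigma=\sum_{n\ge0}\Kc^n\gamma$. The formula for $\tilde k_t$ is now the decomposition
of $\Tc_tk_0$ according to the number of resets.
\end{proof}

\section{Proof of Theorem \ref{thm:global}}\label{app:global}

If $F_0=U^{x_0}$ on $(0,\eta)$, then $I(\eta)=0$, and Theorem~\ref{thm:blowup} excludes a
global solution. From now on we assume that there is no such $\eta$.

\medskip\noindent{\bf Approximation scheme.} Fix $T,N>0$ and a small step $\delta>0$.
Constants may depend on $T$ and $N$, but not on $\delta$. We construct levels $\ell_k$ and
probability measures $\nu^k$ on $[\ell_k,\infty)$ such that
\[
h_k(y):=(\pi_{\ell_k}-\nu^k)((-\infty,y])\ge0,
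\]
starting from $\ell_0=0$ and $\nu^0=\mu_0$. We stop at the first time $T_\delta=k\delta$
for which $k\delta\ge T$ or $\ell_k>N$.

Put $r_k=x_0+\ell_k/\alpha$. Evolve $\nu^k$ on the whole line for a time $\delta$, with
generator $\frac12\partial^2_{yy}+(a+\delta)(r_k-y)\partial_y$. Call the result
$\tilde\nu$, and let $\tilde h(y)=(\pi_{\ell_k}-\tilde\nu)((-\infty,y])$. This function is
continuous, negative at $\ell_k$, and positive on $[r_k,\infty)$ because $\rho\ge1$.

We claim that, for small $\delta$, it is also positive on $[\ell_k+\delta^{1/3},r_k]$.
Indeed, $\tilde h$ is obtained from $h_k\ge0$ by solving \eqref{eq:h} for a time $\delta$,
with $L\equiv\ell_k$ and with $a+\delta$ in place of $a$. Consider Duhamel's formula at a
point $y$ of that interval. The sink at $\ell_k$ contributes at most
$C\exp(-c\delta^{-1/3})$ in absolute value. The source is at least
$\delta(r_k-z)\lambda(z)\ge c\delta^{3/2}$ for $z\in[y-2\sqrt\delta,y-\sqrt\delta]$, so it
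contributes at least $c\delta^{5/2}$. This proves the claim.

Let $\ell_{k+1}\in(\ell_k,\ell_k+\delta^{1/3})$ be the largest zero of $\tilde h$, and set
\[
\nu^{k+1}=\one_{(\ell_{k+1},\infty)}\,\tilde\nu+\lambda\one_{(r_k,r_{k+1})}\,dy .
\]
Then $\pi_{\ell_{k+1}}-\nu^{k+1}$ is the restriction of $\pi_{\ell_k}-\tilde\nu$ to
$(\ell_{k+1},\infty)$. Hence $h_{k+1}=\tilde h\,\one_{(\ell_{k+1},\infty)}\ge0$, and
letting $y\to\infty$ shows that $\nu^{k+1}$ has mass $1$.

This cut changes $\ip{\nu-\pi}{\phi}$ by at most
$\|\phi'\|_\infty\int_{-\infty}^{\ell_{k+1}}|\tilde h|$. Below $\ell_{k+1}$, the two
distribution functions defining $\tilde h$ lie between $0$ and their common value at
$\ell_{k+1}$, which is at most $\lambda(0)(\ell_{k+1}-\ell_k)$. Below
$\ell_k-\delta^{1/3}$ we use the Gaussian tail of $\tilde\nu$ instead. Thus
\[
\int_{-\infty}^{\ell_{k+1}}|\tilde h|
\le2\lambda(0)\,\delta^{1/3}(\ell_{k+1}-\ell_k)+C\exp(-c\delta^{-1/3}),
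\]
and the sum of these errors over all steps tends to $0$ with $\delta$.

\medskip\noindent{\bf Passage to the limit.} Interpolate $(\ell_k,\nu^k)$ by piecewise
constant functions $(L^\delta_t,\nu^\delta_t)$, frozen after $T_\delta$. For each test
function they satisfy \eqref{eq:balance}, with the integral stopped at $T_\delta$, up to an
error that vanishes uniformly in $t$. By the theorems of Helly and Arzel\`a--Ascoli, along
a subsequence we have $T_\delta\to T'\le T$, and $L_t^\delta\to L_t$ and
$\nu_t^\delta\to\nu_t$ vaguely for every $t$.

In the limit, $\nu_t$ is carried by $[L_t,\infty)$, $h\ge0$, and \eqref{eq:balance} holds
with the integral stopped at $T'$. Test functions $\phi(y/n)$ with $\phi=1$ near $0$ show
that $\nu_t$ has mass $1$. The derivation of \eqref{eq:h} used only \eqref{eq:balance}, so
\eqref{eq:h} holds on $(0,T')$.

Next we show that $L$ is continuous. It is constant after $T'$. Suppose that
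$\ell^-=L_{t-}<\ell^+=L_{t+}$ for some $t\le T'$, with $L_{0-}=0$. By \eqref{eq:balance},
$s\mapsto h(s,\cdot)$ is continuous in distributions. Letting $s\downarrow t$ gives
$h(t,\cdot)=0$ on $(\ell^-,\ell^+)$. For $t=0$ this contradicts our assumption. For $t>0$,
$h$ is a nonnegative supersolution in $(0,t)\times(\ell^-,\infty)$. It is nontrivial,
because the source at $R_s$ lies in this domain for $s$ close to $t$. By the strong maximum
principle, $h$ has a positive lower bound on compact subintervals of $(\ell^-,\ell^+)$,
uniformly as $s\uparrow t$. This is again a contradiction.

Defining $e$ by \eqref{eq:de}, we obtain a solution on $[0,T']$. By \eqref{eq:var},
$x_0^2\,e_{T'}\le V_0+T$, which bounds $L_{T'}$ independently of $N$. If $T'<T$, the
stopping rule and the continuity of $L$ give $L_{T'}\ge N$. So $T'=T$ when $N$ is large.
By the uniqueness proved next, the solutions for different $T$ form one global solution.

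\medskip\noindent{\bf Uniqueness.} By Lemma~\ref{lem:pos}, every solution satisfies $H>0$
exactly on $\{y>L_t\}$ when $t>0$. Since we can restart at any time, it suffices to show
that two solutions agree on a short initial interval. Label them by the superscripts $1$
and $2$, and put $D=H^1-H^2$ and $d_t=|L^1_t-L^2_t|$. The function $D$ is bounded, because
first moments are finite. By \eqref{eq:H},
\[
(\Pc^1+a)D=\Sigma^1-\Sigma^2-a(R^1_t-R^2_t)\,h^2 .
\]
The right side is bounded, so $D$ is locally in $W^{1,2}_q$ for every finite $q$, and
Kato's inequality applies.

Take $n>1/x_0$ and restrict to times at which $L^1_t,L^2_t\le1/n$. Let $I_L$ be the
interval between $L^1_t$ and $L^2_t$, and $I_R$ the interval between $R^1_t$ and $R^2_t$.
Their lengths are $d_t$ and $d_t/\alpha$. On $I_L$, $D$ has the sign of $L_t^2-L_t^1$.
Therefore
\[
(\Pc^1+a)|D|\le-\tfrac12\lambda\one_{I_L}+\tfrac12\lambda\one_{I_R}+Cd_t,
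\]
with $C$ independent of $n$.

Integrate against $w(y)=(1+n^2y^2)^{-1}$. On $I_L$ we have $w\ge\frac12$ and
$\lambda\ge1/x_0$. On $I_R$ we have $w\le(nx_0)^{-2}$, and $\int w=\pi/n$. So the right
side contributes at most $(-\frac1{4x_0}+\frac Cn)d_t$, which is nonpositive for large $n$.
Since $|w''|+|\partial_y((R^1_t-y)w)|\le C_nw$, we get
$\frac d{dt}\int|D|w\le C_n\int|D|w$. Hence $D=0$. It follows that $L^1=L^2$, and then
$\nu^1=\nu^2$ because $\nu_t=\pi_{L_t}-\partial_{yy}^2H$.

\medskip\noindent{\bf Regularity of $e$.} Fix $0<2t_1<t_2$. By \eqref{eq:duhamel} and the
continuity of $R$, the density of $\nu_t$ is bounded by some $B$ on
$\{t_1\le t\le t_2,\ y\le L_t+x_0/2\}$. Let
\[
q_\varepsilon(t,y)=\varepsilon^{-1}\big[F(t,y)-F(t,y-\varepsilon e^{-at})\big].
\]
On that set $q_\varepsilon$ is continuous, lies in $[0,B]$, and vanishes at $y=L_t$. The
shift by $\varepsilon e^{-at}$ commutes with $\Pc$, so the equation for $F$ gives
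$\Pc q_\varepsilon\le0$ for $L_t<y<R_t$.

Put $c=1/(4\xb_{t_2})$ and consider the strip $t_1\le t\le t_2$, $L_t\le y\le L_t+\eta$,
with $\eta\le x_0/2$. There $0\le H\le\rho\eta$, and for small $\eta$ equation \eqref{eq:H}
gives
\[
\Pc H\le-\frac1{2\xb_t}+\frac{a\eta}{\alpha}\le-c .
\]
Choose $\eta$ and $\gamma>0$ so small that also $\rho\eta+\gamma B\le ct_1$. By
Lemma~\ref{lem:pos}, $h$ has a positive minimum on the right side of the strip. So for $A$
large, independently of $\varepsilon$, the function $v=Ah-H-\gamma q_\varepsilon$ is
nonnegative on both sides. Moreover $v\ge-ct_1$ and $\Pc v\ge c$. By \eqref{eq:MP}, $v\ge0$
for $t\ge2t_1$. Since $h\le\lambda(0)(y-L_t)$, letting $\varepsilon\downarrow0$ yields
\[
p(t,x)\le Cx\qquad\text{for }t\in[2t_1,t_2]\text{ and a.e. }x\in(0,\eta).
\]

Finally, use $\phi_\varepsilon(x)=\phi(x/\varepsilon)$ in \eqref{eq:weak}, with
$\phi\in C_c^\infty(\RR)$ and $\phi(0)=1$. The last bound gives
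$\ip{\mu_t}{|\phi_\varepsilon^{(i)}|}=O(\varepsilon^{2-i})$ for $i=0,1,2$. As
$\varepsilon\downarrow0$ we obtain $e_t-e_s\le C(t-s)$ for $2t_1\le s\le t\le t_2$. \qed

\end{document}
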